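\documentclass{article}

\usepackage[numbers]{natbib}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Pure Nash Equilibria Always Exist in the Winner-Takes-All Hotelling-Downs Model\\ with Limited Attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Hotelling-Downs model with limited attraction under winner utility: each client divides his support equally among the agents that attract him, and the agents with the largest support share one prize. For an arbitrary client density, Shen and Wang obtained a pure Nash equilibrium when all attraction intervals have the same width and either there are at most three agents or the width is at least half of the market.

We remove all of these restrictions. A pure Nash equilibrium exists for any number of agents, any widths and any client distribution, also in higher dimensions and when each agent is confined to its own compact set of locations. It can be chosen so that, in addition, no agent can improve its margin over its strongest rival. For equilibria with this additional property we prove a tight fairness bound on the line and a tight price of anarchy of $3/8$. When location sets may be restricted, we also determine exactly which rank-based prize schemes guarantee a pure equilibrium.
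\end{abstract}

\section{Introduction}

In the model of Hotelling~\cite{hotelling} and Downs~\cite{downs}, firms or candidates (called agents below) pick points on a line, and each customer or voter (called a client) goes to the nearest one. Two agents settle at the median. With more agents the model often makes no prediction in pure strategies. Eaton and Lipsey~\cite{eaton} show this for three firms, and Osborne~\cite{osborne} shows it for a broad family of elections with more than two candidates. Equilibria can also fail to exist when each party must choose among its own few nominees~\cite{harrenstein,faliszewski}.

Feldman, Fiat and Obraztsova~\cite{feldman} replace the nearest-agent rule by limited attraction. An agent attracts only the clients in an interval around its location, and a client chooses uniformly among the agents that attract him. An agent may then maximize its expected mass of clients (support utility) or its chance of coming first (winner utility). Feldman et al.\ analyze uniformly distributed clients.

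Shen and Wang~\cite{shen} allow an arbitrary density. Under support utility they prove that a pure Nash equilibrium always exists, using Rosenthal's potential~\cite{rosenthal}. Under winner utility they show that the game is not an ordinal potential game, and they construct equilibria directly in two cases. Both cases require a common width $w$: either there are at most three agents, or $w\ge 1/2$.

Later work has broadened the clients' side of the model, with probabilistic choice rules~\cite{benporat}, random tolerance intervals~\cite{cohen} and arbitrary finite attraction sets~\cite{deng}. In these papers the agents maximize their support. Games in which players care about their rank have been studied in general~\cite{brandt} and in congestion settings~\cite{ashlagi,rosner}, where pure equilibria may fail to exist. To our knowledge, the two cases of Shen and Wang have remained the best existence results for winner utility with an arbitrary density.

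In this paper we prove existence in every case. Rosenthal's potential $\Phi$ cannot be used as it stands, because a loser may win by giving up some support in order to take even more from the leader. We use
\[
\Phi-(\text{the largest support})
\]
instead. This quantity rises strictly whenever a loser moves and becomes a winner, and it is unchanged when a winner moves and remains a winner. No geometry is involved, so the proof is short and covers much more than intervals on a line.

The argument starts from a known fact: in an exact potential game~\cite{monderer}, the potential minus a player's payoff does not depend on that player's action~\cite{facchini,ui}. For symmetric two-player games, its consequences for relative payoffs are developed by Duersch, Oechssler and Schipper~\cite{duersch}. Lexicographic potentials are also a standard tool, see for example~\cite{harks}. Our step is to sort the $n$ differences between potential and payoff, and to use their order statistics as potentials.

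\subsection{Results and contributions}

\begin{itemize}
\item Under winner utility, a pure Nash equilibrium exists for any number of agents, any widths and any distribution (Theorem~\ref{thm:main}). The distribution may have atoms, the space may have any dimension, and each agent may have its own compact set of locations.

\item The same profile can be taken to be a \emph{margin equilibrium}: no agent can increase the difference between its own support and that of its strongest rival. Thus even the losers are optimizing. With $n$ agents, $O(1+(\log n)/\varepsilon)$ best responses suffice to reach a profile where no margin can be improved by more than $\varepsilon$ (Theorem~\ref{thm:dyn}).

\item Suppose the ranks carry prizes $p_1\ge\dots\ge p_n$. A pure equilibrium is guaranteed if at most one entry lies strictly between $p_1$ and $p_n$. This covers elections with any number of equal seats. For every other prize vector we give a game on the line, with restricted location sets, that has no pure equilibrium (Theorem~\ref{thm:prize}).

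\item Shen and Wang observe that an equilibrium under winner utility may leave almost all clients unserved. Margin equilibria behave much better. Each serves at least $3/8$ of the largest mass of clients that can be served (Theorem~\ref{thm:poa}). In the original model on the line, each gives every agent at least a $2/(6r-1)$ fraction of the largest support, where $r$ is the ratio of the largest width to the smallest, rounded up (Theorem~\ref{thm:fair}). Both bounds are tight.
\end{itemize}

Section~\ref{sect:model} defines the games. Section~\ref{sect:winner} proves existence under winner utility, and Section~\ref{sect:prize} treats several prizes. Fairness is the subject of Section~\ref{sect:fair}, and efficiency that of Section~\ref{sect:poa}.

\section{The model with limited attraction}
\label{sect:model}

We state the model in the generality that our proofs allow.

\begin{definition}
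An \emph{attraction game} consists of:
\begin{itemize}
\item a probability space $(\Omega,\mu)$ of clients;
\item a set $N=\{1,\dots,n\}$ of agents, where $n\ge2$;
\item for each agent $i$, a nonempty compact metric space $L_i$ of locations;
\item for each $z\in L_i$, a measurable attraction set $R_i(z)\subseteq\Omega$, such that $\{z\in L_i: y\in R_i(z)\}$ is closed for every client $y$.
\end{itemize}
It is an \emph{interval game} if $\Omega=[0,1]$, $\mu$ has a density, and there are widths $w_i\in(0,1]$ with $L_i=[\frac{w_i}{2},1-\frac{w_i}{2}]$ and $R_i(z)=[z-\frac{w_i}{2},z+\frac{w_i}{2}]$.
\end{definition}

Interval games are the games of~\cite{shen}. The definition also covers any Borel distribution on $\mathbb{R}^d$, with compact location sets and closed balls of agent-specific radii, as well as the equal-weight games of~\cite{deng}.

For a profile $\vec x=(x_1,\dots,x_n)$ we write $R_i=R_i(x_i)$. The congestion $c(y,\vec x)$ is the number of agents $j$ with $y\in R_j$. We write $c_{-i}$ for this number with agent $i$ left out, and $c_{-ij}$ with both $i$ and $j$ left out. The \emph{support} of agent $i$ is
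\[
s_i(\vec x)=\int_{R_i}\frac{\mathrm{d}\mu(y)}{c(y,\vec x)}.
\]
The sum $SW(\vec x)=\sum_i s_i(\vec x)=\mu(\bigcup_i R_i)$ is the mass of served clients. Let $W(\vec x)$ be the set of agents with the largest support. The \emph{winner utility} and the \emph{margin} of agent $i$ are
\[
u_i(\vec x)=\begin{cases}1/|W(\vec x)| & i\in W(\vec x),\\ 0&\text{otherwise,}\end{cases}
\qquad
m_i(\vec x)=s_i(\vec x)-\max_{j\ne i}s_j(\vec x).
\]
Maximizing the margin is a classical objective in voting theory, known as plurality maximization (see, e.g.,~\cite{osborne}).

\begin{definition}[Nash equilibrium]
A profile $\vec x$ is a \emph{winner equilibrium} if $u_i(z,\vec x_{-i})\le u_i(\vec x)$ for all $i\in N$ and $z\in L_i$. It is a \emph{margin equilibrium} if the same holds with $m_i$ in place of $u_i$. It is a \emph{joint equilibrium} if it is both.
\end{definition}

All equilibria in this paper are pure. In examples we use a segment of any length and any finite total mass, since both can be rescaled to $1$. A \emph{cell} is a unit interval on which the density is constant.

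\medskip
\noindent{\bf Example.} Take two agents of width $1$ and two distant cells of masses $3$ and $2$, with no clients elsewhere. If each agent occupies one cell, neither can increase its support. This is not a winner equilibrium, because the loser can join the winner on the heavier cell. Its support drops from $2$ to $3/2$, but it now shares the prize. The new profile is a joint equilibrium.

\section{Existence of Nash equilibrium under winner utility}
\label{sect:winner}

Let $H_k=1+\frac12+\dots+\frac1k$, with $H_0=0$. Define
\[
\Phi(\vec x)=\int_\Omega H_{c(y,\vec x)}\,\mathrm{d}\mu(y),
\qquad
q_i(\vec x)=\int_\Omega H_{c_{-i}(y,\vec x)}\,\mathrm{d}\mu(y).
\]
Here $\Phi$ is Rosenthal's potential in the form used in~\cite{shen}, and $q_i$ is the potential of the market without agent $i$. Let
\[
q_{(1)}(\vec x)\le q_{(2)}(\vec x)\le\dots\le q_{(n)}(\vec x)
\]
be the numbers $q_1(\vec x),\dots,q_n(\vec x)$ in sorted order.

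\begin{lemma}\label{lem:q}
For every agent $i$ we have $s_i=\Phi-q_i$ and $0\le q_i\le H_{n-1}$, and $q_i$ does not depend on $x_i$. All the functions $q_i$ and $q_{(k)}$ are upper semicontinuous.
\end{lemma}

\begin{proof}
The difference $H_c-H_{c_{-i}}$ equals $1/c$ on $R_i$ and $0$ elsewhere. Integrating gives $\Phi-q_i=s_i$. The count $c_{-i}$ is at most $n-1$ and does not involve $x_i$, which proves the rest of the first sentence.

Let $\vec x^{\,t}\to\vec x$ and fix a client $y$. If $y\notin R_j(x_j)$, the closedness assumption gives $y\notin R_j(x_j^t)$ for all large $t$. Hence $c_{-i}(y,\vec x^{\,t})\le c_{-i}(y,\vec x)$ for all large $t$. The integrands are bounded, so the reverse Fatou lemma gives $\limsup_t q_i(\vec x^{\,t})\le q_i(\vec x)$. Finally,
\[
q_{(k)}=\min_{S\subseteq N,\ |S|=k}\ \max_{i\in S}q_i,
\]
and finite minima and maxima preserve upper semicontinuity.
\end{proof}

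By Lemma~\ref{lem:q}, ranking the agents by decreasing support is the same as ranking them by increasing $q_i$. In particular, $q_{(1)}=\Phi-\max_i s_i$. Writing $\rho_i=\min_{j\ne i}q_j$, we also have
\begin{equation}\label{eq:margin}
m_i=\rho_i-q_i,\qquad q_{(1)}=\min\{q_i,\rho_i\}.
\end{equation}
An agent cannot change its own number $q_i$. It can therefore overtake its rivals only by raising their numbers, and this is what drives the proof.

\begin{theorem}\label{thm:main}
Every attraction game has a joint equilibrium. In particular, every interval game has a pure Nash equilibrium under winner utility, for any number of agents, any widths and any density.
\end{theorem}

\begin{proof}
An upper semicontinuous function on a nonempty compact space has a nonempty compact set of maximizers. Let $X_1$ be the set of profiles that maximize $q_{(1)}$, and let $X_2$ be the set of profiles that maximize $q_{(2)}$ over $X_1$. Choose $\vec x\in X_2$ with as few winners as possible.

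Let $\vec x'$ be obtained from $\vec x$ by a move of agent $i$, and put $a=q_i(\vec x)=q_i(\vec x')$.

Suppose first that $m_i(\vec x')>m_i(\vec x)$. By~\eqref{eq:margin}, $\rho_i(\vec x')>\rho_i(\vec x)$.

{\it Case 1:} $a>\rho_i(\vec x)$. Then
\[
q_{(1)}(\vec x')=\min\{a,\rho_i(\vec x')\}>\rho_i(\vec x)=q_{(1)}(\vec x),
\]
which contradicts $\vec x\in X_1$.

{\it Case 2:} $a\le\rho_i(\vec x)$. Then $q_{(1)}=a$ at both profiles, so $\vec x'\in X_1$. Moreover,
\[
q_{(2)}(\vec x')=\rho_i(\vec x')>\rho_i(\vec x)=q_{(2)}(\vec x),
\]
which contradicts $\vec x\in X_2$.

Hence $\vec x$ is a margin equilibrium.

Now suppose that $u_i(\vec x')>u_i(\vec x)$. Agent $i$ is a winner at $\vec x'$, so $m_i(\vec x')\ge0$. It is not the sole winner at $\vec x$, so $m_i(\vec x)\le0$. We have just shown that $m_i(\vec x')\le m_i(\vec x)$, so both margins are $0$. Thus $i$ is a winner at both profiles, and $q_{(1)}=q_{(2)}=a$ at both. It follows that $\vec x'\in X_2$. The increase in $u_i$ now means that $|W(\vec x')|<|W(\vec x)|$, contrary to the choice of $\vec x$. Hence $\vec x$ is also a winner equilibrium.
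\end{proof}

The function $q_{(1)}$ also controls best response dynamics for the margin. Best responses exist because, by~\eqref{eq:margin} and Lemma~\ref{lem:q}, $m_i$ is upper semicontinuous in $x_i$.

\begin{theorem}\label{thm:dyn}
Fix $\varepsilon>0$ and start from any profile of an attraction game. While some agent can raise its margin by more than $\varepsilon$, move one such agent to a location that maximizes its margin. This process stops after at most $2H_{n-1}/\varepsilon+1$ moves.
\end{theorem}

\begin{proof}
Consider two consecutive moves $\vec x\to\vec x'\to\vec x''$, made by agents $i$ and $j$. Since $i$ chose a best response, $j\ne i$. Put $P=q_{(1)}(\vec x)$.

The first move gives $\rho_i(\vec x')>\rho_i(\vec x)+\varepsilon\ge P+\varepsilon$ and keeps $q_i\ge P$. So $q_{(1)}(\vec x')\ge P$ and $q_j(\vec x')>P+\varepsilon$. The second move leaves $q_j$ unchanged and gives $\rho_j(\vec x'')>q_{(1)}(\vec x')+\varepsilon\ge P+\varepsilon$. Hence $q_{(1)}(\vec x'')>P+\varepsilon$.

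Every two moves therefore raise $q_{(1)}$ by more than $\varepsilon$, and $0\le q_{(1)}\le H_{n-1}$.
\end{proof}

\section{Existence of Nash equilibrium with several prizes}
\label{sect:prize}

Let $p=(p_1,\dots,p_n)$ with $p_1\ge\dots\ge p_n$. Rank the agents by decreasing support, break ties uniformly at random, and give the prize $p_k$ to rank $k$. The expected prize of agent $i$ is
\[
u_i^p(\vec x)=\frac{p_{\alpha+1}+\dots+p_\beta}{\beta-\alpha},
\qquad \alpha=\#\{j:s_j>s_i\},\quad \beta=\#\{j:s_j\ge s_i\}.
\]
Winner utility is the case $p=(1,0,\dots,0)$.

\begin{theorem}\label{thm:prize}
If at most one index $k$ satisfies $p_n<p_k<p_1$, then every attraction game with $n$ agents has a pure Nash equilibrium for the utilities $u_i^p$.

Otherwise, some attraction game with $n$ agents has none. Such a game can be obtained from an interval game with equal widths by restricting each agent to at most two locations.
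\end{theorem}

The condition holds for $p=(1,\dots,1,0,\dots,0)$ with any number of ones, and for every prize vector when $n\le 3$.

\begin{proof}
Under the condition there is an index $k$ such that $p_j=p_1$ for all $j<k$ and $p_j=p_n$ for all $j>k$. At any profile, the agents fall into three groups.
\begin{itemize}
\item An agent with $q_i<q_{(k)}$ has $\beta\le k-1$ and receives $p_1$.
\item An agent with $q_i>q_{(k)}$ has $\alpha\ge k$ and receives $p_n$.
\item The agents with $q_i=q_{(k)}$, of which there is at least one, all receive the same amount. Call it $\pi(\vec x)$.
\end{itemize}
Suppose agent $i$ strictly gains by a move from $\vec x$ to $\vec x'$. Then $u_i^p(\vec x)<p_1$ and $u_i^p(\vec x')>p_n$, so
\[
q_{(k)}(\vec x)\le q_i(\vec x)=q_i(\vec x')\le q_{(k)}(\vec x').
\]
If equality holds throughout, agent $i$ is in the third group at both profiles, and therefore $\pi(\vec x')>\pi(\vec x)$. Thus every profitable move strictly increases the pair $(q_{(k)},\pi)$ in lexicographic order. This pair has a maximum, since $q_{(k)}$ attains its maximum by Lemma~\ref{lem:q} and $\pi$ takes finitely many values. A maximizer is an equilibrium.

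For the second part, let $a$ and $b$ be the smallest and the largest index $j$ with $p_j>p_{j+1}$. The entries strictly between $p_n$ and $p_1$ are $p_{a+1},\dots,p_b$, so $b\ge a+2$ and $n\ge4$. Give the ten cells of $[0,10]$, from left to right, the masses
\[
3,\ 0,\ 0,\ 36,\ 4,\ 20,\ 36,\ 0,\ 0,\ 33,
\]
and spread mass $60$ over $[10,14]$. All agents have width $4$. Agent $1$ chooses between the intervals $A=[3,7]$ and $A'=[10,14]$. Agent $2$ chooses between $B=[1,5]$ and $B'=[5,9]$. Agent $3$ is fixed on $[6,10]$ and agent $4$ on $[0,4]$. Their supports are as follows.
\[
\begin{array}{c|cc|cc}
 & s_1&s_3&s_2&s_4\\ \hline
(A,B)&52&51&14&15\\
(A,B')&44&45&22&21\\
(A',B')&60&51&38&39\\
(A',B)&60&69&22&21
\end{array}
\]
The other $n-4$ agents are fixed on the intervals $[14,18],[18,22],\dots$, one on each. We give mass $70$ to $a-1$ of these intervals, mass $40$ to $b-a-2$ of them, and mass $1$ to the remaining $n-b-1$.

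At all four profiles, agents $1$ and $3$ hold the ranks $a$ and $a+1$, while agents $2$ and $4$ hold the ranks $b$ and $b+1$. So agent $1$ strictly gains by overtaking agent $3$, and agent $2$ strictly gains by overtaking agent $4$. By the table, every step of the cycle
\[
(A,B)\to(A,B')\to(A',B')\to(A',B)\to(A,B)
\]
is profitable for the agent who moves. The cycle contains all profiles, so none is an equilibrium.
\end{proof}

The counterexample relies on restricted location sets. We do not know whether further prize vectors guarantee an equilibrium in unrestricted interval games.

For winner utility, the proof shows that every profitable move increases $(q_{(1)},1/|W|)$. This is consistent with the absence of an ordinal potential~\cite{shen}, because a move that increases this pair need not be profitable.

Our existence proofs use only that $q_i=\Phi-s_i$ is independent of $x_i$ and upper semicontinuous on a compact space. The first property is equivalent to $\Phi$ being an exact potential, and the second is automatic in a finite game. We obtain the following.

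\begin{corollary}
Take any finite exact potential game with $n\ge2$ players, and use its payoffs as the supports $s_i$. Then a joint equilibrium exists. A pure Nash equilibrium for $u^p$ also exists whenever at most one entry of $p$ lies strictly between $p_1$ and $p_n$.
\end{corollary}

\section{Fairness in equilibrium}
\label{sect:fair}

Under winner utility alone, an agent that cannot win may as well attract no client. We now show that margin equilibria, and hence the equilibria of Theorem~\ref{thm:main}, divide the support much more evenly.

Given a profile and two agents $i\ne j$, define the measure
\[
g_{ij}(E)=\int_E\frac{\mathrm{d}\mu}{1+c_{-ij}}.
\]
It depends on neither $x_i$ nor $x_j$. The first identity below is the observation behind Lemma~1 of~\cite{shen}.

\begin{lemma}\label{lem:pair}
At every profile of an attraction game,
\begin{equation}\label{eq:pair}
s_i-s_j=g_{ij}(R_i)-g_{ij}(R_j)
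\qquad\text{and}\qquad
g_{ij}(R_i)\le 2s_i.
\end{equation}
Suppose $\vec x$ is a margin equilibrium and agent $i$ moves to a location with attraction set $R'$. If $l$ has the largest support among the agents other than $i$ after this move, then
\begin{equation}\label{eq:dev}
g_{il}(R')\le g_{il}(R_i).
\end{equation}
\end{lemma}

\begin{proof}
The clients in $R_i\cap R_j$ cancel on both sides of the identity. On the rest of $R_i\cup R_j$ we have $c=1+c_{-ij}$, so the identity follows. The inequality in~\eqref{eq:pair} holds because $c\le 2+c_{-ij}\le2(1+c_{-ij})$.

Let $\vec x'$ be the profile after the move. Then
\[
g_{il}(R')-g_{il}(R_l)=m_i(\vec x')\le m_i(\vec x)\le s_i(\vec x)-s_l(\vec x)=g_{il}(R_i)-g_{il}(R_l),
\]
which is~\eqref{eq:dev}.
\end{proof}

\begin{theorem}\label{thm:fair}
In an interval game, let $r=\lceil \max_i w_i/\min_i w_i\rceil$. Every margin equilibrium satisfies
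\[
\min_i s_i\ \ge\ \frac{2}{6r-1}\,\max_i s_i.
\]
For every integer $r\ge1$, equality holds at a joint equilibrium of some interval game with three agents.
\end{theorem}

For comparison, the bound of~\cite{shen} under support utility is $1/(2r)$. We borrow from there the step of covering one agent's interval by copies of another's.

\begin{proof}
Fix agent $i$ and put $S=\max_{j\ne i}s_j$. It suffices to show that $S\le(3r-\frac12)s_i$.

For $j\ne i$, let $t_j=g_{ij}(R_j)$, which is the support that $j$ would have if $i$ left the market. Wherever $i$ locates, the support of $j$ is at most $t_j$. Removing $i$ cannot increase the mass of served clients, so
\begin{equation}\label{eq:gain}
\sum_{j\ne i}(t_j-s_j)\le s_i,
\end{equation}
and every term of this sum is nonnegative. Let $h\ne i$ maximize $t_h$. Then $t_h\ge S$. The interval $R_h$ can be covered by at most $r$ intervals available to agent $i$, so one of them, $R'$, has $g_{ih}(R')\ge t_h/r$. Let agent $i$ move to $R'$, and let $l$ be a strongest rival of $i$ after the move.

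{\it Case 1:} $l=h$. Lemma~\ref{lem:pair} gives $t_h/r\le g_{ih}(R_i)\le2s_i$. Hence $S\le 2rs_i\le(3r-\frac12)s_i$.

{\it Case 2:} $l\ne h$. Put $\delta=t_l-S$. Then $t_h\ge S+\delta$, so both $t_l-s_l$ and $t_h-s_h$ are at least $\delta$. By~\eqref{eq:gain}, $\delta\le s_i/2$. After the move, agent $i$ has support at least $t_h/(2r)$ by~\eqref{eq:pair}, and agent $l$ has support at most $t_l$. The margin of $i$ does not increase, so
\[
\frac{S+\delta}{2r}-(S+\delta)\le\frac{t_h}{2r}-t_l\le s_i-S.
\]
Rearranging gives $S\le2rs_i+(2r-1)\delta\le(3r-\frac12)s_i$.

For tightness, take the segment $[0,4r]$. The cells of its left half have masses $2,1,2,1,\dots,2,1$ from left to right, and the right half is the mirror image. Agents $1$ and $2$ have width $2r$ and occupy the two halves. Agent $3$ has width $2$ and occupies the two central cells. The supports are $3r-\frac12$, $3r-\frac12$ and $1$, which gives equality. It remains to check that this profile is a joint equilibrium.

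Suppose agent $3$ moves and attracts masses $\lambda\ge\lambda'$ from the two halves. If its interval lies in one half, then $(\lambda,\lambda')=(3,0)$. Otherwise $(\lambda,\lambda')=(1+2\theta,1-\theta)$ for some $\theta\in[0,1]$. In both cases its margin is
\[
\frac{\lambda+\lambda'}{2}-\Big(3r-\frac{\lambda'}{2}\Big)=\frac32-3r<0.
\]
So agent $3$ can neither change its margin nor win.

Suppose agent $1$ moves to an interval $R'$. This interval contains the midpoint $2r$. On either side of the midpoint, the mass within distance $d$ is at most $3d/2$, so $R'$ has mass at most $3r$. Also, $R'$ contains a whole central cell, whose mass is halved by $g_{12}$. Hence $g_{12}(R')\le3r-\frac12=g_{12}(R_2)$, and by~\eqref{eq:pair} agent $1$ cannot get ahead of agent $2$. Its margin is at most $0$ and its winner utility is at most $1/2$, which are their present values. The case of agent $2$ is symmetric.
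\end{proof}

\section{Price of anarchy and uncovered support}
\label{sect:poa}

As in~\cite{shen}, we measure efficiency by a ratio that is at most $1$: the mass of clients served in equilibrium, divided by the largest mass that any profile serves. Under support utility the worst ratio is $1/2$~\cite{shen}. We follow the usual method of summing the deviations to an optimal profile~\cite{vetta,shen}. Here, however, each deviation is evaluated against its own rival.

\begin{theorem}\label{thm:poa}
In an attraction game, every margin equilibrium $\vec x$ and every profile $\vec x^*$ satisfy
\[
SW(\vec x)\ge\frac38\,SW(\vec x^*).
\]
The constant $3/8$ cannot be increased, even for joint equilibria of interval games.
\end{theorem}

\begin{proof}
Let $R_i^*=R_i(x_i^*)$, $C=\bigcup_iR_i$ and $O=\bigcup_iR_i^*$. Let $l_i$ be a strongest rival of $i$ at $(x_i^*,\vec x_{-i})$. With all congestions evaluated at $\vec x$, define
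\[
G(y)=\sum_{i:\,y\in R_i}\frac1{1+c_{-il_i}(y)},
\qquad
G^*(y)=\sum_{i:\,y\in R_i^*}\frac1{1+c_{-il_i}(y)}.
\]
Summing~\eqref{eq:dev} over all agents gives $\int(G-G^*)\,\mathrm{d}\mu\ge0$.

Fix a client $y$ with congestion $c$. If $c\le1$, then $G(y)=c$. If $c\ge2$, then $G(y)$ has $c$ terms, each at most $1/(c-1)$. If $y\in O$, then $G^*(y)\ge1/(c+1)$. For $c\ge2$ we have
\[
\frac{c}{c-1}-\frac1{c+1}=1+\frac{2}{c^2-1}\le\frac53.
\]
Therefore $G-G^*$ is at most $-1$ on $O\setminus C$, at most $5/3$ on $O\cap C$, at most $2$ on $C\setminus O$, and zero elsewhere. It follows that $\mu(O\setminus C)\le\frac53\mu(O\cap C)+2\mu(C\setminus O)$. Adding $\mu(O\cap C)$ to both sides gives
\[
\mu(O)\le\frac83\,\mu(O\cap C)+2\,\mu(C\setminus O)\le\frac83\,\mu(C).
\]

For tightness, fix $\eta\in(0,1)$ and take $K$ pairs of agents, where both agents of pair $t$ have width $2t$. For $t=1,\dots,K$, build a block of $2t+2$ cells. Its first cell has mass $3$, its last cell has mass $2-\eta$, and the others are empty. Add $K+1$ spare cells of mass $3-\eta$. Separate the blocks and spare cells from one another, and from the ends of the segment, by empty gaps of length $2K+1$.

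Place both agents of pair $t$ on an interval that contains the first cell of block $t$. An interval of width $2t$ cannot draw positive mass from both end cells of that block. So every agent has support $3/2$ and margin $0$, and $SW=3K$.

Let $\{i,j\}$ be pair $t$, and let $i$ move to $R'$. If $R'$ still contains the first cell of block $t$, no support changes. Otherwise $g_{ij}(R')<3=g_{ij}(R_j)$. Indeed, under $g_{ij}$ the last cell of block $t$ has measure $2-\eta$, a spare cell has measure $3-\eta$, and any other block has measure $1+(2-\eta)$. So agent $i$ falls strictly behind $j$, and gets a negative margin and no prize. The profile is therefore a joint equilibrium.

On the other hand, for $t=2,\dots,K$ one agent of pair $t$ can cover all of block $t-1$, and the remaining $K+1$ agents can cover the spare cells. This serves the mass
\[
(K-1)(5-\eta)+(K+1)(3-\eta)=8K-2-2K\eta.
\]
The ratio $3K/(8K-2-2K\eta)$ tends to $3/8$ as $K\to\infty$ and $\eta\to0$.
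\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:poa} show that every attraction game has a winner equilibrium that serves at least $3/8$ of the optimum. Even for the best winner equilibrium, no guarantee above $1/2$ is possible.

\medskip
\noindent{\bf Example.} Take $n\ge2$ agents of width $1$, one heavy cell of mass $n-1$, and $n-1$ light cells of mass $1-\eta$, where $0<\eta<1$. The cells are separated by empty gaps of length $2$. An agent that covers the heavy cell has at least the support of any agent that draws no mass from a light cell. If some agent does draw mass from a light cell, then at most $n-1$ agents share the heavy cell, and covering it yields support at least $1>1-\eta$.

Covering the heavy cell thus always wins, so in a winner equilibrium every agent wins and has utility $1/n$. If an agent drew mass from a light cell, any other agent could obtain at least $1/(n-1)$ by covering the heavy cell. Hence every winner equilibrium serves mass at most $n-1$, while the optimum is $(n-1)(2-\eta)$.

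\medskip
The exact guarantee for the best winner equilibrium therefore lies between $3/8$ and $1/2$, and we leave it open. Finally, the covering argument of~\cite{shen} for the unserved clients extends to margin equilibria.

\begin{theorem}
In an interval game, let $\sigma=\sum_i 1/\lceil 1/w_i\rceil$. In every margin equilibrium, the mass of unserved clients is at most $2/(2+\sigma)$.
\end{theorem}

\begin{proof}
Let $U$ be the set of unserved clients. For any interval $R'$ available to agent $i$, Lemma~\ref{lem:pair} gives a rival $l$ with
\[
\mu(R'\cap U)\le g_{il}(R')\le g_{il}(R_i)\le2s_i.
\]
Since $\lceil1/w_i\rceil$ such intervals cover $[0,1]$, we get $s_i\ge\mu(U)/(2\lceil1/w_i\rceil)$. Summing over $i$ gives $1-\mu(U)\ge\sigma\mu(U)/2$, which is the claim.
\end{proof}

\end{document}
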